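\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wls}{w_{\rm LS}}
\newcommand{\wsvm}{w_{\rm SVM}}
\newcommand{\wavg}{w_{\rm Avg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Binary Classification of Gaussian Mixtures:\\ the Max-Margin Classifier Is Inadmissible,\\ the Min-Norm Interpolator Is Admissible}
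\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many error bounds are known for max-margin, interpolating and regularized classifiers on overparameterized Gaussian mixtures. We ask which of these classifiers can be improved at no cost when the mean and covariance are unknown. Our answers are exact and hold for $n$ samples in every dimension $p>n$. With clean labels and $n\ge3$, the hard-margin SVM is inadmissible: a single classifier has strictly smaller error for every nonzero mean and every covariance. For large $n$, that classifier can be chosen to have error near $0$ on mixtures where the SVM has error near $1/2$. Every $\ell_2$-regularized convex loss is also inadmissible, unless it reduces to ridge regression or averaging. In contrast, the min-norm interpolator is admissible, even when it fits randomly flipped labels. Hence no way of tuning a regularizer is uniformly as good. Finally, for clean labels and $n\ge4$, the admissible spectral classifiers form a simplex, up to its boundary. They are determinant-weighted averages of the interpolators of subsamples. Among spectral filters, only the ridge path with its two endpoints is admissible. In particular, early stopping is not.
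\end{abstract}

\section{Introduction}

\subsection{Motivation}
When features outnumber samples, many linear classifiers fit the training set, and the training algorithm selects one. Gradient descent selects the hard-margin SVM under the logistic loss \cite{soudry} and the min-norm interpolator under the square loss. Penalties and early stopping give further choices.

Wang and Thrampoulidis \cite{wt} compared such choices on the Gaussian mixture model (GMM). Building on \cite{muthukumar}, they found conditions under which the SVM and the interpolator coincide. They also gave evidence that the best ridge penalty is infinite for some covariances and zero for others. Two questions run through their work. \emph{Does the loss matter when the two classifiers differ? Is interpolation ever the right choice, or can a well-tuned method always do as well?}

Later work has sharpened the error bounds considerably \cite{cao,minsker,hashimoto,tsigler,buna}. These results compare methods on one family of distributions at a time, up to constants or in a limit. A learner, however, does not know which family it faces. We therefore ask the question that Stein \cite{stein} asked of the sample mean: \emph{which of these methods can be replaced by another that is never worse and sometimes better?} A method that cannot be so replaced is called admissible.

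\subsection{Contributions and novelty}
Our main theorems assume nothing about the spectrum or the signal-to-noise ratio (SNR). Competing classifiers may be nonlinear and randomized.

\smallskip
\noindent\emph{(i) The SVM is inadmissible (Section \ref{sec:svm}).} With clean labels, one classifier beats the SVM on every nontrivial GMM. The gain can be almost the whole range from chance to zero error. Among $\ell_2$-regularized convex losses, the admissible classifiers are exactly ridge regression and averaging.

\smallskip
\noindent\emph{(ii) Interpolation is admissible (Section \ref{sec:noisy}).} This holds for every $p>n$ and every label-noise level below $1/2$, even against competitors that know the noise level.

\smallskip
\noindent\emph{(iii) Admissible regularization is rigid (Section \ref{sec:reg}).} Spectral classifiers form an infinite-dimensional class. With clean labels, the admissible ones lie in an explicit $(n-1)$-dimensional simplex and fill its interior.

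\smallskip
The error is linear in a randomized classifier, so conditioning on a sufficient statistic does not reduce it. The classical convexity arguments that give strict improvements do not apply when $p>n$ (see Section \ref{sec:outline}). Our main tool replaces them. It shows that a classifier which guesses near a rank-deficient configuration can be improved on all GMMs at once.

\smallskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\one$ for an all-ones vector and $\e_i$ for a standard basis vector. The $k$-th elementary symmetric polynomial in the eigenvalues of a symmetric matrix $T$ is $E_k(T)$, and its gradient is the symmetric matrix $\nabla E_k(T)$. The standard normal tail function is $Q$.

\section{Learning model}

\subsection{Data model}
A sample consists of a uniform label in $\{\pm1\}$ and a feature vector $x\sim\Nn(\pm\eta,\Sigma)$ in $\R^p$, with matching sign. The observed label $y$ is the true label flipped independently with probability $\gamma\in[0,1/2)$. The unknown parameter is $\theta=(\eta,\Sigma)$, where $\eta\in\R^p$ and $\Sigma\succ0$ are arbitrary. Throughout, $p>n$.

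Samples $1,\dots,n$ form the training set $(X,\mathbf y)$. Sample $N=n+1$ is the test point. The signed samples $z_i=y_ix_i$ are IID with law $(1-\gamma)\Nn(\eta,\Sigma)+\gamma\Nn(-\eta,\Sigma)$ and are independent of the observed labels. Let $Z\in\R^{N\times p}$ have rows $z_i$, let $Z_n$ be its first $n$ rows, and put
\[
z=z_N,\quad s=X^T\mathbf y=Z_n^T\one,\quad T=X^TX=Z_n^TZ_n,\quad \bar T=T+zz^T,\quad K=ZZ^T .
\]
The leading $n\times n$ block of $K$ is $K_n$. The matrix $\sigma=\diag(1,\dots,1,-1)$ flips the test label.

\subsection{Training algorithms}
The SVM solution $\wsvm$ minimizes $|w|$ subject to $Z_nw\ge\one$. The min-norm interpolator $\wls$ minimizes $|w|$ subject to $Z_nw=\one$. The ridge classifier is $w_\tau=(T+\tau I)^{-1}s$ for $\tau>0$. Its direction runs from $\wls$ at $\tau=0$ to the averaging classifier $\wavg=s/n$ at $\tau=\infty$. All of these belong to the following class.

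\begin{definition}
A linear classifier is \emph{regular} if $w=Z_n^T\alpha(K_n)$, where $\alpha$ is a continuous map from positive definite matrices to $\R^n\setminus\{0\}$.
\end{definition}

We also need averages of interpolators. For $S\subseteq[n]$, let $X_S^+\mathbf y_S$ be the min-norm interpolator of the subsample $S$. For nonzero $c\in[0,\infty)^n$, define
\begin{equation}\label{eq:ens}
w^{(c)}=\sum_{\emptyset\ne S\subseteq[n]}c_{|S|}\det(X_SX_S^T)\,X_S^+\mathbf y_S=\sum_{k=1}^nc_k\nabla E_k(T)\,s .
\end{equation}
The second equality is Lemma \ref{lem:id}. Up to scaling, these classifiers form a simplex. Two of its vertices are $\wavg$ ($c=\e_1$) and $\wls$ ($c=\e_n$). The ridge path is the interior curve $c_k=\tau^{-k}$.

\subsection{Classification error}
A general classifier is a measurable function $f(X,\mathbf y,x)\in[-1,1]$, which predicts $+1$ with probability $(1+f)/2$. Its error $\Rk_\theta$ is the probability of a wrong prediction, taken over the training set and the test point.

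Averaging $y_Nf$ over the labels with $Z$ fixed gives a function $\phi(Z)\in[-1,1]$ that is \emph{odd}, meaning $\phi(\sigma Z)=-\phi(Z)$. We call such a function a \emph{rule}. Every rule comes from a classifier, namely $f=\phi(z_1,\dots,z_n,x)$, and
\[
\Rk_\theta(\phi)=\tfrac12\big(1-\E_\theta\phi(Z)\big).
\]
A linear classifier has the rule $\sign\ip wz$. When $\eta=0$, every rule has error $1/2$.

\begin{definition}
A rule $\phi$ is \emph{admissible} if no rule has error at most $\Rk_\theta(\phi)$ for all $\theta$ and smaller error for some $\theta$. It is \emph{strictly dominated} by $\phi'$ if $\Rk_\theta(\phi')<\Rk_\theta(\phi)$ for every $\eta\ne0$ and every $\Sigma\succ0$.
\end{definition}

\section{Inadmissibility of the SVM}\label{sec:svm}

Our first result says that an admissible regular classifier can use only the statistics that least squares uses.

\begin{theorem}\label{thm:suff}
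Let $\gamma=0$ and $p>n\ge3$, and let $w$ be regular. Suppose that $w/|w|$ is not a function of $(X^TX,X^T\mathbf y)$ on training sets of rank $n$. Then $w$ is strictly dominated by a rotation-invariant rule.
\end{theorem}

\begin{corollary}\label{cor:loss}
Let $\gamma=0$ and $p>n\ge3$.
\begin{enumerate}
\item[(a)] The hard-margin SVM is strictly dominated.
\item[(b)] Let $\ell:\R\to\R$ be convex with negative right derivative at $0$, and let $\tau>0$. Either the minimizer of $\sum_{i\le n}\ell(\ip w{z_i})+\tau|w|^2$ has the direction of one fixed ridge or averaging classifier on all training sets of rank $n$, or it is strictly dominated. The logistic, exponential, hinge and squared hinge losses fall in the second case for every $\tau$.
\end{enumerate}
\end{corollary}

The improvement built in the proof of Theorem \ref{thm:suff} may be small. A different construction makes it nearly as large as possible on a spiked covariance, still without a loss anywhere else.

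\begin{theorem}\label{thm:gap}
Let $\gamma=0$. For every $\varepsilon>0$ there is $n_0$ such that, for all $p>n\ge n_0$, a rotation-invariant rule $\phi^*$ has both of the following properties.
\begin{enumerate}
\item[(a)] It strictly dominates the SVM.
\item[(b)] Let $k=\lceil3n/4\rceil$, $\Sigma=\diag(\lambda I_k,I_{p-k})$ and $\eta=\beta\e_{k+1}$. If $\beta$ and $\lambda/\beta^2$ are large enough in terms of $n,p,\varepsilon$, then
\[
\Rk_\theta(\wsvm)\ge\tfrac12-\varepsilon\qquad\text{and}\qquad\Rk_\theta(\phi^*)\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

The mixture in (b) is a version of the bi-level ensemble of \cite{wt} with many spikes. The SVM fails on it because the spikes alone separate the training set. Doing well on this one family is easy. The difficulty is to do so while keeping (a).

\section{Noisy GMM: admissibility of interpolation}\label{sec:noisy}

One might expect the interpolator to be improvable as well, at least when it fits corrupted labels or when $p$ is close to $n$. It is not.

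\begin{theorem}\label{thm:adm}
Let $\gamma\in[0,1/2)$ and $p>n\ge1$. Let $w$ be $\wls$, $\wavg$, or $w^{(c)}$ with all $c_k>0$; the last case includes every ridge classifier. If a rule $\phi'$ satisfies $\Rk_\theta(\phi')\le\Rk_\theta(w)$ for all $\theta$, then $\phi'=\sign\ip wz$ almost everywhere. In particular, $w$ is admissible.
\end{theorem}

Thus any method that departs from the interpolator with positive probability has strictly larger error on some GMM with the same noise level. This covers cross-validated penalties, early stopping and the removal of suspicious labels. The theorem does not say that the interpolator is accurate on every GMM, which is false \cite{buna}. It says that every remedy has a cost.

\section{On the role of regularization}\label{sec:reg}

\subsection{Spectral classifiers}
Write $T=\sum_{i\le n}\lambda_iv_iv_i^T$ with orthonormal $v_i$ and $\lambda_i>0$.

\begin{definition}
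A \emph{spectral classifier} is $w=A(T)s$ with $A(T)=\sum_{i\le n}a_i(\lambda)v_iv_i^T$, where $a:(0,\infty)^n\to(0,\infty)^n$ is continuous and commutes with permutations. It is a \emph{filter} if $a_i(\lambda)=f(\lambda_i)$ for a single function $f$.
\end{definition}

Spectral classifiers are regular, since $w=Z_n^TA(K_n)\one$. They include gradient flow on the square loss, iterated ridge regression and every $w^{(c)}$.

\begin{theorem}\label{thm:spec}
Let $\gamma=0$ and $p>n\ge4$. If a spectral classifier is not strictly dominated, then there is a fixed nonzero $c\in[0,\infty)^n$ such that $a(\lambda)$ is a positive multiple of $\sum_kc_k\nabla E_k(\lambda)$ for every $\lambda$. The classifier therefore has the direction of $w^{(c)}$.
\end{theorem}

By Theorems \ref{thm:adm} and \ref{thm:spec}, the admissible spectral classifiers contain the open simplex \eqref{eq:ens} and lie in its closure. For the usual methods the answer is complete.

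\begin{corollary}\label{cor:filter}
Let $\gamma=0$ and $p>n\ge4$. A filter is admissible if and only if $f$ is constant or proportional to $1/(\lambda+\tau)$ for some $\tau\ge0$. All other filters are strictly dominated. So is ridge regression whose penalty is a nonconstant, continuous, positive function of the spectrum of $T$.
\end{corollary}

For example, gradient flow at time $t$ has $f(\lambda)=(1-e^{-t\lambda})/\lambda$. It is inadmissible at every finite $t>0$, while its limit is admissible.

\subsection{Two covariances with exact answers}
The next proposition shows that each end of the ridge path can be best, at any SNR. It also shows that Corollary \ref{cor:loss}(a) cannot be proved by replacing the SVM with the interpolator.

\begin{proposition}\label{prop:two}
Let $\gamma=0$, $p>n\ge2$ and $\eta\ne0$.
\begin{enumerate}
\item[(a)] If $\Sigma=I$, then $\Rk_\theta(w_\tau)$ strictly decreases in $\tau$, and $\Rk_\theta(\wavg)<\Rk_\theta(\wsvm)<\Rk_\theta(\wls)$.
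\item[(b)] In the singular limit $\Sigma=I-\eta\eta^T/|\eta|^2$ with $p\ge n+3$, no rotation-invariant rule has smaller error than $\wls$.
\end{enumerate}
\end{proposition}

\section{Proofs outline}\label{sec:outline}

\noindent\textbf{Challenge.} For clean labels, the likelihood depends on $Z$ only through $(s+z,\bar T)$. The classical route to inadmissibility conditions on $\bar T$ and uses the convexity of mixtures of likelihoods in $s+z$ \cite{birnbaum,matthes}. When $p>n$, however, $(s+z)^T\bar T^+(s+z)=N$ almost surely. So $s+z$ lies on the surface of an ellipsoid, and convexity places no restriction on the ordering of points there.

\smallskip
\noindent\textbf{Our approach.} Instead of conditioning on $\bar T$, we work near singular Gram matrices.

\begin{lemma}\label{lem:coin}
Let $\gamma=0$ and $p>n\ge2$. Let $\U$ be an open set of symmetric $N\times N$ matrices that satisfies $\sigma\U\sigma=\U$ and contains a positive semidefinite matrix of rank $n$. Then there is a bounded odd function $\Psi$ of $K$, vanishing outside $\U$, with $\E_\theta\Psi>0$ whenever $\eta\neq0$.

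Consequently, a rule $\phi$ with $\E_\theta[\phi\,\ind\{K\in\U\}]=0$ for all $\theta$ is strictly dominated by $\phi\,\ind\{K\notin\U\}+\Psi/\sup|\Psi|$.
\end{lemma}

The hypothesis on $\phi$ holds when a symmetry of the model reverses $\phi$ on $\U$. For Theorem \ref{thm:suff}, the symmetry is a reflection that mixes the training samples. For Theorem \ref{thm:spec}, it exchanges the test point with a training point. Avoiding the latter reversal forces a functional equation whose solutions are \eqref{eq:ens}. For Theorem \ref{thm:gap}, we run the SVM on several mixed copies of the data and settle disagreements with an unbiased test of the label.

The admissibility proofs use only weak signals. There, label noise changes the leading term by a positive factor.

\begin{lemma}\label{lem:weak}
Let $\gamma\in[0,1/2)$, and let $\psi$ be bounded and odd with $\E_\theta\psi\ge0$ for all $\theta$. Then for every $\Omega\succ0$,
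\[
H(\Omega):=\int\psi(Z)\,(zs^T+sz^T)\,e^{-\tr(\Omega\bar T)/2}\,dZ\succeq0 .
\]
\end{lemma}

We integrate $H$ against positive semidefinite weights chosen to produce the score of the given classifier. For the interpolator, a limit of such weights shows that $H$ vanishes identically.

\section{Discussion}

\subsection{Comparison to previous works}
Error bounds for the SVM on mixtures appear in \cite{chatterji,wt,cao,hashimoto}. Bounds for ridge regression and interpolation appear in \cite{wt,minsker,tsigler}, including regimes in which regularization helps little or not at all. The conclusions of \cite{wt} on regularization rest on upper bounds and simulations. Proposition \ref{prop:two}(a) proves the isotropic case exactly; for its asymptotic counterpart see \cite{mignacco}.

The result closest to Corollary \ref{cor:loss} is due to Mai and Liao \cite{mai}. They show that the optimally tuned square loss has the smallest limiting error among smooth convex losses, when $p/n$ is fixed and $\Sigma$ is well conditioned. Their penalty is tuned to the distribution. Our dominating rule is a single procedure, and the comparison holds at finite $n$ for all $\Sigma$.

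Buna, Liu and Rebeschini \cite{buna} show that, under label noise and fast spectral decay, early-stopped logistic regression can need exponentially fewer samples than interpolation. Theorem \ref{thm:adm} implies that any fixed stopping procedure that differs from $\wls$ loses to it on some other mixture. In regression, Wu et al.\ \cite{wu} show that tuned gradient descent matches ridge regression up to a constant factor on every instance. Domination in this paper allows neither a constant factor nor tuning to the instance.

\subsection{Comparison to classical decision theory}
Admissibility of classical discriminant rules, with known covariance or a nonsingular sample covariance, was proved by Das Gupta \cite{dasgupta} and by Kiefer and Schwartz \cite{kiefer}. We borrow the precision matrices $I+GG^T$ from \cite{kiefer}, and our limiting argument follows the pattern of Blyth \cite{blyth}. For clean labels, ridge and averaging are Bayes rules under standard conjugate priors (compare \cite{geisser}). Those two cases of Theorem \ref{thm:adm} should therefore not be regarded as new.

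The representation of least squares and ridge regression as determinantal averages is also known \cite{bental,mutny}. What is new is that admissibility forces this form. One step in that proof resembles the characterization of inner products by symmetric orthogonality \cite{james}. Lemma \ref{lem:ball} is an instance of a standard fact about the reversed hazard rate order \cite{shaked}. To our knowledge, Theorems \ref{thm:suff}, \ref{thm:gap} and \ref{thm:spec}, and the admissibility of the interpolator, are new.

\section{Future work}
Three questions remain open. First, our inadmissibility proofs use clean labels, and we do not know whether the SVM is admissible when $\gamma>0$. Second, we have not decided admissibility on the boundary of the simplex \eqref{eq:ens}, apart from $\wavg$ and $\wls$. Third, our dominating rules are nonlinear and randomized, and we have not tried to make $n_0$ in Theorem \ref{thm:gap} small. A practical linear classifier that dominates the SVM would be of clear interest.

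\begin{thebibliography}{99}\small
\bibitem{bental} A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 1990.
\bibitem{birnbaum} A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26, 1955.
\bibitem{blyth} C. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{buna} A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
\bibitem{cao} Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. \emph{NeurIPS}, 2021.
\bibitem{chatterji} N. Chatterji and P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR} 22, 2021.
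\bibitem{dasgupta} S. Das Gupta. Optimum classification rules for classification into two multivariate normal populations. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 2001.
\bibitem{geisser} S. Geisser. Posterior odds for multivariate normal classifications. \emph{J. Roy. Statist. Soc. B} 26, 1964.
\bibitem{hashimoto} I. Hashimoto, S. Volgushev and P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538.
\bibitem{james} R. C. James. Inner products in normed linear spaces. \emph{Bull. Amer. Math. Soc.} 53, 1947.
\bibitem{kiefer} J. Kiefer and R. Schwartz. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.} 36, 1965.
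\bibitem{mai} X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.
\bibitem{matthes} T. Matthes and D. Truax. Tests of composite hypotheses for the multivariate exponential family. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem{mignacco} F. Mignacco, F. Krzakala, Y. M. Lu and L. Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.
\bibitem{minsker} S. Minsker, M. Ndaoud and Y. Shen. Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.
\bibitem{muthukumar} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? \emph{JMLR} 22, 2021.
\bibitem{mutny} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
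\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{shaked} M. Shaked and J. G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 1962.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR} 19, 2018.
\bibitem{stein} C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.}, 1956.
\bibitem{tsigler} A. Tsigler, L. Chamon, S. Frei and P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.
\bibitem{wt} K. Wang and C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.
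\bibitem{wendel} J. Wendel. A problem in geometric probability. \emph{Math. Scand.} 11, 1962.
\bibitem{wu} J. Wu, P. Bartlett, J. Lee, S. Kakade and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. Preprint, 2025.
\end{thebibliography}

\appendix

\section{Key technical lemmas}

\begin{lemma}\label{lem:id}
The matrix $\nabla E_k(T)$ is a polynomial in $T$ of degree $k-1$ with leading coefficient $\pm1$. For every vector $x$,
\begin{equation}\label{eq:rankone}
\nabla E_k(T+xx^T)\,x=\nabla E_k(T)\,x .
\end{equation}
Moreover, $\nabla E_k(T)s=\sum_{|S|=k}\det(X_SX_S^T)X_S^+\mathbf y_S$, which is zero for $k>n$.
\end{lemma}
\begin{proof}
In an eigenbasis one checks that $\nabla E_k(T)=\sum_{j<k}(-1)^jE_{k-1-j}(T)T^j$. Differentiating $\det(T+\tau I)$ in $T$ gives $\adj(T+\tau I)=\sum_k\tau^{p-k}\nabla E_k(T)$, which also identifies the ridge path in \eqref{eq:ens}. The Sherman--Morrison formula gives $\adj(M+xx^T)x=\adj(M)x$. Comparing powers of $\tau$ proves \eqref{eq:rankone}. Finally, $E_k(Z_n^TZ_n)=\sum_{|S|=k}\det(Z_SZ_S^T)$. Differentiating along $Z_n+t\one v^T$ for arbitrary $v$ gives the last claim.
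\end{proof}

\begin{lemma}\label{lem:ball}
Let $q$ be a nondegenerate centered Gaussian vector and put $F_v(r)=\Prob(|v+q|\le r)$. Then $F_v(r)/F_0(r)$ is nondecreasing in $r>0$.
\end{lemma}
\begin{proof}
A noncentral $\chi^2_1$ variable is distributed as a central one plus an independent $\chi^2_{2J}$ with $J$ Poisson. Diagonalizing the covariance therefore shows that $|v+q|^2$ is distributed as $|q|^2+Y$, with $Y\ge0$ independent of $q$. The function $\log F_0$ is increasing, and it is concave because Gaussian measure is log-concave \cite{prekopa}. Hence $G(t)=F_0(\sqrt t)$, extended by zero to $t\le0$, is log-concave. So $G(t-y)/G(t)$ is nondecreasing in $t>0$ for each $y\ge0$. Now take $y=Y$ and average.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coin}}
Let $K_0\in\U$ be positive semidefinite of rank $n$, with unit null vector $\nu$. Put $P=I-\nu\nu^T$ and $U=I-2\nu\nu^T$. After conjugating $K_0$ by a small rotation and choosing the sign of $\nu$, we may assume that $\ip\nu\one>0$ and $P\one\ne0$.

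\smallskip
\noindent\textbf{Step 1: a function with positive mean.} On symmetric matrices, define
\[
\delta(K)=m(PKP)\,\chi(\nu^TK\nu)\,\zeta(PK\nu)\;\one^TPK\nu .
\]
Here $m,\chi,\zeta$ are smooth, nonnegative and compactly supported, with $m(K_0)>0$ and $\chi(0)>0$. The function $\zeta$ is even, and $\zeta(PK\nu)=1$ for all $K\succeq0$ at which $m\chi\ne0$. For $K\succeq0$ we have $|PK\nu|^2\le\|PKP\|\,\nu^TK\nu$. So the support of $\delta$ can be placed in any given neighborhood of $K_0$. Note that $\delta(UKU)=-\delta(K)$.

Rotating the features does not change $K$, so we may take $\Sigma$ diagonal. Put $a=\Sigma^{-1}\eta$, $B=Z^TP\one$ and $C=Z^T\nu$. The matrix $PZ$ is independent of $C$, and $\one^TPK\nu=\ip BC$. Hence
\[
\E_\theta\delta=\sum_{j=1}^p\E_\theta[mB_j]\;\E_\theta[\chi C_j].
\]
The density of $PZ$ relative to the case $\eta=0$ is proportional to $e^{\ip aB}$. When $\eta=0$, changing the sign of a column of $PZ$ preserves both its law and $m$. So $\E_\theta[mB_j]$ is a positive multiple of
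\[
\E_{(0,\Sigma)}\Big[m\,B_j\sinh(a_jB_j)\prod_{l\ne j}\cosh(a_lB_l)\Big].
\]
This has exactly the sign of $\eta_j$, since $m>0$ with positive probability and $B_j\ne0$ almost surely. The same argument applies to $\E_\theta[\chi C_j]$, because $C\sim\Nn(\ip\nu\one\eta,\Sigma)$. Thus $\E_\theta\delta>0$ for $\eta\neq0$.

\smallskip
\noindent\textbf{Step 2: $\delta$ is a sum of derivatives along rotations.} For a skew-symmetric $N\times N$ matrix $A$, put $D_AF(K)=\frac d{dt}F(e^{tA}Ke^{-tA})|_{t=0}$. We show that $\delta$ is a finite sum of terms $D_AF$ with $F\in C_c^\infty(\U)$.

For symmetric $L$ commuting with $U$ and for $b\in\nu^\perp$, put
\[
A_b=b\nu^T-\nu b^T,\qquad\Phi(L,b)=e^{A_b}Le^{-A_b}.
\]
The derivative of $\Phi$ at $(K_0,0)$ is $(L,b)\mapsto L-\nu(K_0b)^T-(K_0b)\nu^T$. It is bijective because $K_0$ is invertible on $\nu^\perp$. So $\Phi$ is a diffeomorphism from $\mathcal O\times\mathcal C$ onto a neighborhood of $K_0$ in $\U$, where $\mathcal O$ is open and $\mathcal C$ is an open cube centered at $0$. Choose $\delta$ supported in this neighborhood.

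Since $\Phi(L,-b)=U\Phi(L,b)U$, the absolute Jacobian $J$ of $\Phi$ is even in $b$, and $J\cdot(\delta\circ\Phi)$ is odd in $b$. Split the latter function according to its parity in each coordinate of $b$. Every nonzero piece is odd in some $b_i$, so it has a compactly supported antiderivative in $b_i$. Therefore
\[
J\cdot(\delta\circ\Phi)=\sum_i\partial_{b_i}V_i,\qquad V_i\in C_c^\infty(\mathcal O\times\mathcal C).
\]
This says that $\delta$ is the divergence of the vector field $\sum_i(V_i/J)\,\partial_{b_i}\Phi$. At $K=\Phi(L,b)$, the vector $\partial_{b_i}\Phi$ is the commutator of the skew-symmetric matrix $(\partial_{b_i}e^{A_b})e^{-A_b}$ with $K$. Expanding in a fixed basis of skew-symmetric matrices, the field becomes $\sum_AF_A(K)[A,K]$ with $F_A\in C_c^\infty(\U)$. Each field $K\mapsto[A,K]$ generates isometries, so it has zero divergence. Hence $\delta=\sum_AD_AF_A$.

\smallskip
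\noindent\textbf{Step 3: making the function odd.} Let $\mathfrak g_+$ and $\mathfrak g_-$ consist of the skew-symmetric matrices that annihilate $\one$ and $\sigma\one$, respectively. We claim that $\mathfrak g_+$, $\mathfrak g_-$ and $[\mathfrak g_+,\mathfrak g_-]$ span all skew-symmetric matrices.

Write $u\wedge v=uv^T-vu^T$ and $W=\{\one,\sigma\one\}^\perp$, which is nonzero since $N\ge3$. Choose a basis $u_+,u_-$ of $W^\perp$ with $u_+\perp\one$ and $u_-\perp\sigma\one$. Then $\mathfrak g_\pm$ contains $W\wedge W$ and $u_\pm\wedge W$. For a unit vector $v\in W$ we have $[u_+\wedge v,u_-\wedge v]=-u_+\wedge u_-$. This proves the claim.

Up to sign, $D_{[A,A']}F=D_A(D_{A'}F)-D_{A'}(D_AF)$. So Step 2 gives $\delta=\delta_++\delta_-$, where $\delta_\pm$ is a sum of terms $D_AF$ with $A\in\mathfrak g_\pm$ and $F\in C_c^\infty(\U)$.

The matrix $Z$ has mean $\one\eta^T$ and IID Gaussian noise rows. Its law is therefore invariant under $e^{tA}$ for $A\in\mathfrak g_+$, which gives $\E_\theta\delta_+(K)=0$. Likewise, the law of $\sigma Z$ is invariant for $A\in\mathfrak g_-$, which gives $\E_\theta\delta_-(\sigma K\sigma)=0$. The function
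\[
\Psi=\delta_-(K)-\delta_-(\sigma K\sigma)
\]
is bounded, odd and supported in $\U$, and $\E_\theta\Psi=\E_\theta\delta_-=\E_\theta\delta$. \qed

\subsection{Proof of Lemma \ref{lem:weak}}
Put $\Omega=\Sigma^{-1}$, $a=\Omega\eta$ and $\rho=1-2\gamma$. The density of $Z$ is proportional to
\[
e^{-\tr(\Omega\bar T)/2}\prod_{i\le N}\big(\cosh\ip a{z_i}+\rho\sinh\ip a{z_i}\big).
\]
Let $G(a)\ge0$ be the integral of $\psi$ against this expression. Since $\psi$ is odd, the last factor may be replaced by $\rho\sinh\ip az$. Expanding under the integral gives $G(ta)+G(-ta)=\rho^2t^2\,a^TH(\Omega)a+O(t^4)$. Divide by $t^2$ and let $t\to0$. \qed

\section{Proof of Theorem \ref{thm:suff} and Corollary \ref{cor:loss}}

For a regular classifier, the score $\ip wz$ equals $\xi(K):=\sum_{i\le n}\alpha_i(K_n)K_{iN}$. The function $\xi$ is continuous on the open set of symmetric matrices with $K_n\succ0$, and $\xi(\sigma K\sigma)=-\xi(K)$.

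Let $\mathcal G$ be the group of orthogonal $n\times n$ matrices that fix $\one$. It acts on the training rows of $Z$. This action commutes with $\sigma$ and preserves $(s,T)$. For $\gamma=0$ it also preserves the law of $Z$.

\subsection{Proof of Theorem \ref{thm:suff}}
Two training sets of rank $n$ with the same $(s,T)$ differ by an element of $\mathcal G$, and $\mathcal G$ is generated by its reflections. So there are a reflection $R\in\mathcal G$ and a training set $Z_n$ of rank $n$ for which $w(Z_n)$ and $w(RZ_n)$ have different directions. Both vectors lie in the row space of $Z_n$. Choose $z$ in that space so that its inner products with them have opposite signs. The resulting Gram matrix has rank $n$ and lies in
\[
\U=\{K:\ K_n\succ0,\ \xi(K)\,\xi(RKR)<0\}.
\]
This set is open and invariant under conjugation by $\sigma$ and by $R$. The map $Z\mapsto RZ$ preserves the law of $Z$ and changes the sign of $\sign(\xi(K))\,\ind\{K\in\U\}$. So this variable has mean zero, and Lemma \ref{lem:coin} applies. \qed

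\subsection{Proof of Corollary \ref{cor:loss}}
The optimality conditions say that $w=Z_n^T\alpha$, with margins $m=K_n\alpha$, is the solution if and only if every pair $(m_i,\alpha_i)$ lies on a certain curve $\Gamma$. For the SVM and for the loss $\ell$, respectively,
\[
\Gamma=\big(\{1\}\times[0,\infty)\big)\cup\big([1,\infty)\times\{0\}\big),\qquad\Gamma=\{(m,\alpha):-2\tau\alpha\in\partial\ell(m)\}.
\]
Both curves are connected and nonincreasing, and they miss the origin. The solutions are unique and continuous in the data, so these classifiers are regular.

Any $n$ points of $\Gamma$ with $\ip m\alpha>0$ arise from some training set. Indeed, $K_n=mm^T/\ip m\alpha+I-\alpha\alpha^T/|\alpha|^2$ is positive definite and maps $\alpha$ to $m$.

Suppose that the classifier is not strictly dominated. By Theorem \ref{thm:suff}, applying $R\in\mathcal G$ replaces $(m,\alpha)$ by a positive multiple of $(Rm,R\alpha)$. The first two of the new pairs lie on $\Gamma$, so $\ip dm\ip d\alpha\le0$ for $d=R^T(\e_1-\e_2)$. As $R$ varies, $d$ takes every direction orthogonal to $\one$. Hence the projections of $m$ and $\alpha$ onto $\one^\perp$ are linearly dependent. In other words,
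\begin{equation}\label{eq:collinear}
\text{any $n$ points of $\Gamma$ with $\textstyle\sum_im_i\alpha_i>0$ are collinear.}
\end{equation}
For the SVM, the points $(1,1),(1,2),(2,0),\dots,(2,0)$ contradict \eqref{eq:collinear}. This proves (a).

For (b), let $\Gamma_+$ be the part of $\Gamma$ where $m\alpha>0$. It lies in the positive quadrant, has no isolated points, and has a point above every small $m>0$. Since $n\ge3$, \eqref{eq:collinear} places $\Gamma_+$ on a line $\alpha=u-vm$ with $u>0$ and $v\ge0$.

Now take any training set of rank $n$. Then $\sum_im_i\alpha_i=|w|^2>0$. If $j$ maximizes $m_j\alpha_j$, then $m_i\alpha_i+(n-1)m_j\alpha_j>0$ for every $i$. Apply \eqref{eq:collinear} to $(m_i,\alpha_i)$ and $n-1$ distinct points of $\Gamma_+$ near $(m_j,\alpha_j)$. It follows that $(m_i,\alpha_i)$ lies on the same line. Hence $\alpha=u\one-vK_n\alpha$, that is, $w=u(I+vT)^{-1}s$.

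For the logistic, exponential and hinge losses, $\Gamma_+$ is not contained in a line. For the squared hinge loss, $(2,0)$ and $n-1$ distinct points of $\Gamma_+$ violate \eqref{eq:collinear}. \qed

\section{Proof of Theorem \ref{thm:gap}}

We construct a rotation-invariant rule that is never worse than the SVM and satisfies (b). Mixing in the rule from Corollary \ref{cor:loss}(a) with a small weight then gives strict domination.

\subsection{The rule}
Fix $M\ge2$, and let $n$ be large enough that $k+M+3\le N$. Independently of the data and of each other, draw $R_1,\dots,R_M$ uniformly from $\mathcal G$ and a uniform $V\in\R^{p\times k}$ with orthonormal columns. We define a rule for each draw and average at the end. The average is rotation-invariant.

Let $\phi_0(Z)=\sign\ip\wsvm z$ if the training rows are strictly separable, and $\phi_0(Z)=0$ otherwise. Put
\[
\phi_M(Z)=\frac1M\sum_{m=1}^M\phi_0(R_mZ).
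\]
This rule has the same error as the SVM at every $\theta$. Let $\mathcal B$ be the set of $Z$ at which some term is zero. The SVM solution is continuous on the open set of separable data, since it equals $\pi/|\pi|^2$ for the point $\pi$ of the convex hull nearest to $0$. So $\mathcal B$ is closed. Outside $\mathcal B$, the function $\phi_M$ is locally constant with values in $\{-1,-1+2/M,\dots,1\}$.

Apply Gram--Schmidt to the columns of $ZV$ followed by $\sigma\one,\one,\e_1,\dots,\e_{M+1}$. These vectors are almost surely independent. Call the last $M+3$ outputs $\nu_*,\nu_0,\nu_1,\dots,\nu_{M+1}$. Thus $\nu_0\perp\sigma\one$, and $\nu_l\perp\one,\sigma\one$ for $l\ge1$. Define
\[
C_l=Z^T\nu_l,\qquad Z^\circ=Z-\sum_{l=0}^M\nu_lC_l^T,\qquad r_1=\sqrt{|Z^T\nu_*|\,|C_{M+1}|},\qquad r_2=\frac{\operatorname{dist}(Z^\circ,\mathcal B)}{2\sqrt{M+1}} .
\]
For $0\le l\le M$, let $\mathcal E_l$ be the event that $r_1<|C_l|\le r_2$ and $|C_j|\le r_1$ for all other $j\in\{0,\dots,M\}$. These events are disjoint. On each of them $|Z-Z^\circ|<\operatorname{dist}(Z^\circ,\mathcal B)$, so $\phi_M(Z)$ equals $q:=\phi_M(Z^\circ)$. Set
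\[
\psi=\ind\{|q|<1\}\Big(1-q-\frac2M\Big)\Big(\ind_{\mathcal E_0}-\frac1M\sum_{l=1}^M\ind_{\mathcal E_l}\Big),\qquad\phi^*(Z)=\phi_M(Z)+\psi(Z)-\psi(\sigma Z),
\]
with $\psi=0$ where Gram--Schmidt fails.

The function $\phi^*$ is odd, so it is a rule once we check that $\phi^*\le1$. We always have $\psi\ge-2/M$, and $\psi\neq0$ implies $|\phi_M|\le1-2/M$. If $\psi(Z)>0$, then $\phi_M(Z)+\psi(Z)=1-2/M$, so $\phi^*(Z)\le1$. If $\psi(Z)\le0$ and $\psi(\sigma Z)<0$, then $|\phi_M(Z)|\le1-2/M$, so again $\phi^*(Z)\le1$. In the remaining case $\phi^*(Z)\le\phi_M(Z)$.

\subsection{The rule is never worse}
Let $Z$ have mean $u\eta^T$, where $u=\one$ or $u=\sigma\one$. It suffices to show that $\E\psi\ge0$ in the first case and $\E\psi=0$ in the second.

Gaussian regression on $ZV$ gives
\[
Z=ZV(V^T\Sigma V)^{-1}V^T\Sigma+u\eta'^T+Z'.
\]
Here $\eta'\in\ker V^T$ is fixed. The rows of $Z'$ are IID nondegenerate centered Gaussians on $\ker V^T$, independent of $ZV$. The vectors $\nu_l$ are functions of $ZV$ orthogonal to its columns, so $C_l=\ip{\nu_l}u\eta'+Z'^T\nu_l$. Given $ZV$, the vectors $C_0,\dots,C_M$ and the matrix $Z^\circ$ are therefore independent. The matrix $Z^\circ$ determines $ZV=Z^\circ V$, and also $r_1$, $r_2$ and $q$.

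Given $Z^\circ$, the vectors $C_1,\dots,C_M$ are centered, and $C_0$ has mean $v=\ip{\nu_0}u\eta'$. The events are empty unless $r_1<r_2$. In that case, for $l\ge1$,
\[
\Prob(\mathcal E_0\mid Z^\circ)-\Prob(\mathcal E_l\mid Z^\circ)=F_0(r_1)^{M-1}\big(F_v(r_2)F_0(r_1)-F_v(r_1)F_0(r_2)\big).
\]
This is nonnegative by Lemma \ref{lem:ball}. It vanishes for $u=\sigma\one$, since then $v=0$. The weight in front of the events in $\psi$ is a nonnegative function of $Z^\circ$ whenever $r_2>0$. Both claims follow.

\subsection{The error on the spiked mixture}
Both rules are invariant under scaling of $Z$. So we may take
\[
Z=[\,G,\ t\one\e_1^T+\delta W\,],\qquad\delta=\lambda^{-1/2},\quad t=\beta\delta,
\]
where $G\in\R^{N\times k}$ and $W\in\R^{N\times(p-k)}$ are independent standard Gaussian matrices. Fix $n$ and $p$, and consider any sequence with $t\to0$ and $\delta/t\to0$. Then $Z\to Z_*=[G,0]$. In the next three paragraphs, statements hold almost surely and the constants in $\asymp$ are random.

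The top $k\times k$ block of $V$ is invertible. Hence the Gram--Schmidt vectors $\nu_*,\nu_0,\dots,\nu_{M+1}$ converge to limits that depend only on $G$. For the same reason, a vector in $\ker V^T$ is determined linearly by its last $p-k$ coordinates. So each of these vectors $\nu$ satisfies
\[
|Z^T\nu|\asymp|t\ip\nu\one\e_1+\delta W^T\nu| .
\]
The limit of $\ip{\nu_0}\one$ is positive. The limit of $\ip{\nu_*}\one$ is a positive multiple of $\one^T(I-GG^+)\sigma\one$. This rational function of $G$ has mean $(1-k/N)(n-1)\neq0$, so it is almost surely nonzero. Consequently
\[
|Z^T\nu_*|\asymp|C_0|\asymp t,\qquad|C_l|\asymp\delta\ \ (l\ge1),\qquad r_1\asymp\sqrt{t\delta},\qquad Z^\circ\to Z_* .
\]

Let $\mathcal A$ be the event that $Z_*\notin\mathcal B$ and $|\phi_M(Z_*)|<1$. On $\mathcal A$, the radius $r_2$ has a positive limit. So eventually $\mathcal E_0$ occurs and $\phi_M(Z)+\psi(Z)=1-2/M$.

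For the matrix $\sigma Z$, the same computation applies with $\ip\nu{\sigma\one}$ in place of $\ip\nu\one$. It gives $|C_0|\asymp\delta$ and $r_1\asymp\sqrt{t\delta}$. So eventually $\mathcal E_0$ fails for $\sigma Z$, and $\psi(\sigma Z)\le0$.

Fatou's lemma now gives
\begin{equation}\label{eq:limsup}
\limsup\Rk_\theta(\phi^*)\le1/M+\Prob(\mathcal A^c).
\end{equation}
Let $G_n$ be the training rows of $G$. By Wendel's theorem \cite{wendel}, they are strictly separable with probability $\pi_n=2^{1-n}\sum_{j<k}\binom{n-1}j$, which tends to $1$. On that event, the SVM prediction converges to a symmetric random sign. Hence $\liminf\Rk_\theta(\wsvm)\ge\pi_n/2$.

\subsection{The copies of the SVM disagree}
It remains to bound $\Prob(\mathcal A^c)$, which does not depend on $p$. Fix $M$ and let $n\to\infty$. We have $\Prob(Z_*\in\mathcal B)\le M(1-\pi_n)\to0$.

Let $u_m\in\R^k$ be the unit SVM direction for $R_mG_n$. For $m\ne m'$, put $Y=R_mG_n$ and $R=R_{m'}R_m^{-1}$. Then $Y$ is standard Gaussian, and $R$ is uniform on $\mathcal G$ and independent of $Y$. The singular values of a standard Gaussian $a\times k$ matrix lie within $\sqrt a\pm(\sqrt k+r)$ with probability at least $1-2e^{-r^2/2}$ \cite{ds}. So, with probability tending to one, $\|Y\|\le2\sqrt n$ and
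\[
Yu_m=b\one+h,\qquad h\perp\one,\quad|b|\le2,\quad|h|\ge\sqrt n/10 .
\]
Given $Y$, the vector $Rh$ is uniform on a sphere in $\one^\perp$. Represent it as a rescaled centered Gaussian vector. By the law of large numbers, the negative part of $RYu_m=b\one+Rh$ has norm at least $(\kappa-o_{\Prob}(1))\sqrt n$. Here $\kappa^2=\E(2+g/10)_-^2>0$ with $g$ standard normal.

On the other hand, $RYu_{m'}\ge0$, so this norm is at most $\|Y\|\,|u_m-u_{m'}|$. With probability tending to one, all pairs therefore satisfy $|u_m-u_{m'}|\ge\kappa/3$. Equivalently, $\ip{u_m}{u_{m'}}\le\rho:=1-\kappa^2/18$.

Given such directions, the $M$ test scores are standard Gaussians with correlations at most $\rho$. By Slepian's inequality \cite{slepian}, increasing the correlations increases the probability that all scores are negative. So they all have the same sign with probability at most
\[
\epsilon_M=2\,\Prob\Big(\sqrt\rho\,g_0+\sqrt{1-\rho}\,\max_{1\le m\le M}g_m\le0\Big),
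\]
where the $g_m$ are independent standard normals. Thus $\limsup_n\Prob(\mathcal A^c)\le\epsilon_M$, and $\epsilon_M\to0$ as $M\to\infty$. Choose $M$ large and then $n_0$ large in \eqref{eq:limsup}. \qed

\section{Proof of Theorem \ref{thm:adm}}

Put $\psi=\phi'-\sign\ip wz$, so that Lemma \ref{lem:weak} applies. We have $\psi\ip wz\le0$ pointwise, and $\ip wz\ne0$ almost everywhere. It therefore suffices to find an almost everywhere positive weight $\omega$ with
\begin{equation}\label{eq:goal}
\int\psi\,\ip wz\,\omega\,dZ\ge0 .
\end{equation}
For $\wavg$, this is the inequality $\tr H(I)\ge0$.

\subsection{The interior of the simplex}
Extend $c$ by arbitrary positive numbers $c_{n+1},\dots,c_p$, and put $\mathcal P=\sum_{k=1}^pc_kE_k$. By Lemma \ref{lem:id}, $z^T\nabla\mathcal P(\bar T)s=\ip{w^{(c)}}z$. Let $M=\bar T+\tau I$. Expanding $E_k(M-\tau I)$ gives
\[
\mathcal P(\bar T)=\text{const}+\sum_{k=1}^pc_k'E_k(M),
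\]
where $c'\to c$ as $\tau\to0$. Fix $\tau>0$ so small that all $c'_k>0$.

For $G\in\R^{p\times p}$, let $G_j$ be its first $j$ columns and put $\Pi_j(G)=G_j\adj(G_j^TG_j)G_j^T\succeq0$. We claim that if the columns of $G$ are IID $\Nn(0,M^{-1})$, then
\begin{equation}\label{eq:Pi}
\E\,\Pi_j(G)=j!\,\nabla E_{p-j+1}(M)/\det M .
\end{equation}
By rotation, take $M=\diag(\mu_1,\dots,\mu_p)$. The off-diagonal entries on the left vanish by sign symmetry. By the Cauchy--Binet formula, the $i$-th diagonal entry of $\Pi_j$ is the sum of the squared $j\times j$ minors of $G_j$ that use row $i$. Its mean is $j!\sum_{S\ni i,\,|S|=j}\prod_{l\in S}\mu_l^{-1}$, which is the $i$-th diagonal entry on the right.

Put $\Pi=\sum_kc'_k\Pi_{p-k+1}/(p-k+1)!\succeq0$. By Fubini's theorem and \eqref{eq:Pi},
\begin{align*}
0&\le\int\tr\big(\Pi(G)H(I+GG^T)\big)e^{-\tau|G|^2/2}\,dG\\
&=2(2\pi)^{p^2/2}\int\psi\;z^T\nabla\mathcal P(\bar T)s\;(\det M)^{-p/2-1}e^{-\tr\bar T/2}\,dZ .
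\end{align*}
This is \eqref{eq:goal}.

\subsection{The interpolator when $p=n+1$}
Fix $\Omega\succ0$. For $\tau>0$, Gaussian integration gives
\begin{align*}
\mathcal I(\tau)&:=\int_{\R^p}g^TH(\Omega+gg^T)g\;e^{-\tau|g|^2/2}\,dg\\
&=2(2\pi)^{p/2}\int\psi\,\frac{z^T(\bar T+\tau I)^{-1}s}{\det(\bar T+\tau I)^{1/2}}\,e^{-\tr(\Omega\bar T)/2}\,dZ .
\end{align*}
Write $z=z_\parallel+t\nu$, where $z_\parallel$ lies in the row space of $Z_n$ and $\nu$ is a unit normal to that space. Put $h=z_\parallel^T(T+\tau I)^{-1}z_\parallel$. By the Sherman--Morrison formula, the fraction above equals
\[
\ip{w_\tau}{z_\parallel}\,\det(K_n+\tau I)^{-1/2}\;\tau^{-1/2}(1+h+t^2/\tau)^{-3/2}.
\]
The last two factors integrate over $t$ to $2/(1+h)$. Since $s^T(T+\tau I)^{-1}s\le n$, the Cauchy--Schwarz inequality gives $|\ip{w_\tau}{z_\parallel}|\le\sqrt{nh}\le\sqrt n\,(1+h)/2$.

Let $\mathcal D_\tau$ be the set where $\ip{w_\tau}{z_\parallel}$ and $\ip\wls{z_\parallel}$ have different signs. Outside $\mathcal D_\tau$, the integrand is nonpositive. Hence, for constants $C,\epsilon>0$ that do not depend on $\tau$,
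\[
\mathcal I(\tau)\le C\iint\ind_{\mathcal D_\tau}\,(\det K_n)^{-1/2}e^{-\epsilon(|Z_n|^2+|z_\parallel|^2)}\,dz_\parallel\,dZ_n .
\]
This integral is finite even without the indicator. Indeed, for a standard Gaussian $n\times(n+1)$ matrix, $(\det K_n)^{1/2}$ is a product of independent $\chi$ variables with $2,\dots,n+1$ degrees of freedom, and each has an integrable reciprocal. Since $w_\tau\to\wls$, dominated convergence gives $\limsup_{\tau\downarrow0}\mathcal I(\tau)\le0$.

By Lemma \ref{lem:weak}, $\mathcal I(\tau)$ is nonnegative and can only increase as $\tau$ decreases. So it is identically zero. By continuity, $g^TH(\Omega+gg^T)g=0$ for all $g$ and all $\Omega\succ0$. Replacing $\Omega$ by $\Omega-gg^T$ for small $g$ shows that $H\equiv0$.

Differentiate this identity repeatedly at $\Omega=I$. We find that $\int\psi\,z^TA(\bar T)s\,e^{-\tr\bar T/2}dZ=0$ for every polynomial map $A$ into symmetric matrices. Take $A=\nabla E_n$. By Lemma \ref{lem:id}, $z^T\nabla E_n(\bar T)s=\det(K_n)\ip\wls z$, so \eqref{eq:goal} holds.

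\subsection{The interpolator when $p>n+1$}
Average $\phi'$ over all orthogonal transformations of the features. The result is a function $F(K)$, and it is still never worse than $\wls$.

Take $\eta=(\eta',0)$ and $\Sigma=\diag(\Sigma',\epsilon I)$, where $(\eta',\Sigma')$ is a parameter in dimension $N$. Then $K=K'+\epsilon K''$, where $K'$ is the Gram matrix in dimension $N$ and $K''$ is an independent Wishart matrix. Since $K'$ has a density, the law of $K$ converges to that of $K'$ in total variation as $\epsilon\to0$. So $F$ is also never worse than $\wls$ in dimension $N$.

By the previous case, $F(K)=\sign\ip\wls z$ for almost every $K\succ0$. An average of numbers in $[-1,1]$ equals $\pm1$ only if almost all of them do. Hence $\phi'=\sign\ip\wls z$ almost everywhere. \qed

\section{Proof of Theorem \ref{thm:spec} and Corollary \ref{cor:filter}}

Assume that $w=A(T)s$ is not strictly dominated. We work in an $n$-dimensional subspace of feature space, identified with $\R^n$. Let $T_0=\diag(\mu_1,\dots,\mu_n)$ with $\mu_1>\dots>\mu_{n-1}>\mu_n=0$. For $x$ with $x_n\ne0$, define
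\[
b(x)=A(T_0+xx^T)\,x .
\]
This map is continuous and does not vanish. Sign changes of coordinates commute with $T_0$. So $b_j(x)$ is odd in $x_j$ and even in the other coordinates.

\smallskip
\noindent\textbf{Step 1: orthogonality is symmetric.} We first show that $\ip{b(x)}{x'}\ip{b(x')}x\ge0$. Suppose that this product is negative.

Choose $Y\in\R^{(n-1)\times n}$ with $Y^TY=T_0$, such that $Y^T\one$ is orthogonal to both $A(T_0+xx^T)x'$ and $A(T_0+x'x'^T)x$. This is possible because $Y$ may be replaced by $OY$ for any orthogonal $O$, and $O^T\one$ takes every direction in $\R^{n-1}$, where $n-1\ge3$.

For signs $\epsilon,\epsilon'$, the configuration with rows $(Y,\epsilon'x',\epsilon x)$ has score $\epsilon\epsilon'\ip{b(x')}x$. After the last two rows are exchanged, the score is $\epsilon\epsilon'\ip{b(x)}{x'}$, which has the opposite sign.

Let $R$ denote this exchange. Let $\U$ be the set of $K$ for which $\xi(DKD)$ and $\xi(RDKDR)$ are defined and have negative product, for all four sign changes $D$ of the last two coordinates. This set is open and invariant under conjugation by $\sigma$ and by $R$. It contains the Gram matrix of $(Y,x',x)$, which has rank $n$. The exchange preserves the law of $Z$ and reverses the rule on $\U$. So Lemma \ref{lem:coin} gives strict domination, a contradiction.

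Now suppose that $\ip{b(x)}{x'}=0$ and $\ip{b(x')}x\ne0$. A small move of $x'$ along $b(x)$ or $-b(x)$ would make the product negative. Therefore
\begin{equation}\label{eq:symm}
\ip{b(x)}{x'}=0\iff\ip{b(x')}x=0 .
\end{equation}

\noindent\textbf{Step 2: $b$ is linear up to scaling.} The vector $b(\e_n)$ is a nonzero multiple of $\e_n$, so \eqref{eq:symm} gives $b_n(x)\ne0$. For $j<n$, put $r_j=x_j/x_n$ and $\rho_j(x)=b_j(x)/b_n(x)$. Then \eqref{eq:symm} reads
\begin{equation}\label{eq:symm2}
\sum_{j<n}\rho_j(x)\,r_j'=-1\iff\sum_{j<n}\rho_j(x')\,r_j=-1 .
\end{equation}
Suppose that $\rho_j(x)\neq0$, and take $x'=\e_n-\e_j/\rho_j(x)$. Since $\rho_l(x')=0$ for $l\ne j$, we get $\rho_j(x')r_j=-1$. Reading \eqref{eq:symm2} backwards, we get $\rho_j(\tilde x)=\rho_j(x)$ for every $\tilde x$ with $\tilde r_j=r_j$. It follows that $\rho_j(x)=f_j(r_j)$ for an odd continuous function $f_j$ on $\R$.

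Assume that no $f_j$ vanishes identically. Choose $r'$ with $f_j(r'_j)\ne0$ for all $j$, and put $g_j(t)=r'_jf_j\big(t/f_j(r'_j)\big)$. By \eqref{eq:symm2}, $\sum_jt_j=-1$ implies $\sum_jg_j(t_j)=-1$. There are at least three variables, so for $i\neq j$ the sum $g_i(t)+g_j(t')$ depends only on $t+t'$. Since $g_j(0)=0$, every $g_j$ is additive, and hence linear. So every $f_j$ is linear. We conclude that $b(x)$ is a multiple of $\Delta x$ for one fixed nonzero diagonal matrix $\Delta$.

\smallskip
\noindent\textbf{Step 3: the coefficients are constant.} Let $\Lambda=\{\lambda_1>\dots>\lambda_n>0\}$. By Lemma \ref{lem:id}, if $T$ has $n$ distinct eigenvalues, then $\nabla E_1(T),\dots,\nabla E_n(T)$ form a basis of the matrices that commute with $T$. So for $T$ with spectrum $\lambda\in\Lambda$ we can write
\[
A(T)=\sum_{k=1}^nc_k(\lambda)\nabla E_k(T),
\]
where $c(\lambda)$ is continuous and nonzero. We show that $c/|c|$ is constant near every $\lambda^0$ at which it differs from $\pm\e_n$.

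Choose $\mu$ with $\lambda^0_1>\mu_1>\lambda_2^0>\dots>\mu_{n-1}>\lambda_n^0$. For $j<n$, the $j$-th diagonal entry of $\sum_kc_k(\lambda^0)\nabla E_k(T_0)$ is a nonzero polynomial in $\mu$, because some $c_k(\lambda^0)$ with $k<n$ is nonzero. Choose $\mu$ so that none of these entries vanishes. For $\lambda$ near $\lambda^0$, define $x$ by
\[
x_j=\Big(\prod_{i=1}^n(\lambda_i-\mu_j)\Big/\prod_{l\ne j}(\mu_l-\mu_j)\Big)^{1/2},\qquad j=1,\dots,n .
\]
Interlacing makes every $x_j$ positive. Evaluating the characteristic polynomial at $\mu_1,\dots,\mu_n$ shows that $T_0+xx^T$ has spectrum $\lambda$. By \eqref{eq:rankone},
\[
b(x)=\sum_kc_k(\lambda)\nabla E_k(T_0)\,x .
\]
At $\lambda=\lambda^0$, this gives $b_j(x)\ne0$ for all $j<n$. So no $f_j$ vanishes identically, and Step 2 applies. Since all $x_j\ne0$, the diagonal matrix $\sum_kc_k(\lambda)\nabla E_k(T_0)$ is a multiple of $\Delta$. The matrices $\nabla E_k(T_0)$ are linearly independent, so $c(\lambda)$ stays on one line. By continuity, $c/|c|$ is constant near $\lambda^0$.

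Since $\Lambda$ is connected, $c/|c|$ is constant on $\Lambda$. This also holds if it takes only the values $\pm\e_n$. Call the constant $c$, and put $\mathcal P=\sum_kc_kE_k$.

\smallskip
\noindent\textbf{Step 4: the coefficients are nonnegative.} Since $a_i>0$, symmetry and continuity give $\partial_n\mathcal P\ge0$ on $[0,\infty)^n$. Set $k-1$ of the first $n-1$ variables to $t$ and the others to $0$. Then $\partial_n\mathcal P=c_kt^{k-1}+O(t^{k-2})$ as $t\to\infty$, so $c_k\ge0$. Hence $\nabla\mathcal P$ does not vanish on $(0,\infty)^n$. The identity $a/|a|=\nabla\mathcal P/|\nabla\mathcal P|$ extends from $\Lambda$ to all of $(0,\infty)^n$ by symmetry and continuity. \qed

\begin{proof}[Proof of Corollary \ref{cor:filter}]
The listed filters are admissible by Theorem \ref{thm:adm}. Conversely, take a filter that is not strictly dominated, and fix $\lambda_3,\dots,\lambda_n$. Then $\partial_1\mathcal P=u+v\lambda_2$ and $\partial_2\mathcal P=u+v\lambda_1$, with $u,v\ge0$ not both zero. Theorem \ref{thm:spec} gives $f(\lambda_1)(u+v\lambda_1)=f(\lambda_2)(u+v\lambda_2)$. So $f$ is proportional to $1/(u+v\lambda)$.

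For ridge regression with penalty $\tau(\lambda)$, the vector $c(\lambda)$ in Step 3 is proportional to $(\tau(\lambda)^{-k})_{k\le n}$. Its direction is constant only if $\tau$ is.
\end{proof}

\section{Proof of Proposition \ref{prop:two}}

By rotation invariance, we may take $\eta=ru$, with $r>0$ fixed and $u$ uniform on the unit sphere.

\smallskip
(a) The posterior density of $\eta$ is proportional to $e^{\ip\eta s}$, and a unit vector $w$ has error $Q(\ip w\eta)$. Take unit vectors with $\ip ws>\ip{w'}s$. Let $\eta\mapsto\eta^*$ be the reflection that exchanges $w$ and $w'$. The difference of their posterior errors is a positive multiple of
\[
\int\big(Q(\ip w\eta)-Q(\ip{w'}\eta)\big)\big(e^{\ip\eta s}-e^{\ip{\eta^*}s}\big)\,du .
\]
The two factors have opposite signs, so the integral is negative. It therefore suffices to compare the values of $\ip ws/|w|$.

For ridge regression, the square of this value is $m_1^2/m_2$, where $m_j=s^T(T+\tau I)^{-j}s$. Its logarithmic derivative in $\tau$ is $2(m_3/m_2-m_2/m_1)$. This is positive by Cauchy--Schwarz, since $s$ is almost surely not an eigenvector of $T$. For the SVM,
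\[
|s|\ge\frac{\ip\wsvm s}{|\wsvm|}\ge\frac n{|\wsvm|}\ge\frac n{|\wls|}=\frac{\ip\wls s}{|\wls|}.
\]
The first inequality is almost surely strict when $\wsvm=\wls$, and the third is strict when $\wsvm\ne\wls$. Both events have positive probability: take $K_n$ near $I$ for the first, and $z_2$ near $2z_1$ for the second.

\smallskip
(b) For fixed $Z$ of rank $N$, the vector $Zu$ has density
\[
f_Z(t)=C(\det K)^{-1/2}(1-t^TK^{-1}t)^{(p-N-2)/2}\,\ind\{t^TK^{-1}t<1\}.
\]
The exponent is nonnegative since $p\ge N+2$. For the covariance $I-(1-\epsilon^2)uu^T$, the marginal density of $Z$ is a constant multiple of
\[
e^{-|Z|^2/2}\int f_Z(t)\,\epsilon^{-N}\exp\Big(\frac{|t|^2}2-\frac{|t-r\one|^2}{2\epsilon^2}\Big)dt .
\]
For $\epsilon\le1/2$, this is bounded by a multiple of the integrable function $e^{-|Z|^2/2}(\det K)^{-1/2}$. Letting $\epsilon\to0$, we see that the singular model has marginal density $\pi(Z)\propto e^{-|Z|^2/2}f_Z(r\one)$.

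The flip $\sigma$ preserves $|Z|$ and $\det K$. If $d$ is the distance from $z$ to the row space of $Z_n$, then the Schur complement formula gives
\[
\one^TK^{-1}\one=|\wls|^2+(1-\ip\wls z)^2/d^2 .
\]
Hence $\pi(Z)\ge\pi(\sigma Z)$ whenever $\ip\wls z>0$. The rule $\sign\ip\wls z$ therefore maximizes $\int\phi\,\pi=\frac12\int\phi(Z)\,(\pi(Z)-\pi(\sigma Z))\,dZ$ over all rules. \qed

\end{document}
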